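\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GP}{\mathcal{GP}}

\begin{document}
\title{Clustering-based Meta Bayesian Optimization from Logarithmically Many
Evaluations per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Meta-BO from Logarithmically Many Evaluations per Task}
\institute{}
\maketitle

\begin{abstract}
Meta Bayesian optimization uses past tasks to speed up a new one. In practice
the past tasks fall into several clusters, and each has been evaluated at only
a few points. We determine how many evaluations per task are needed. Let the
tasks be drawn from an unknown mixture of $C$ Gaussian processes, with no
assumption on separation, weights, or the parametric form of the kernels. As the
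number $K$ of past tasks grows, the regret of the Bayes-optimal policy that
knows the mixture can be approached at every horizon if and only if each task
has at least $2\lfloor\log_2C\rfloor+2$ evaluations. With $3.11\log_2(2C)$
evaluations of $\beta$-smooth tasks on $[0,1]^d$, the minimax excess regret at
any fixed horizon is $K^{-\beta/(2\beta+d)}$ up to logarithmic factors. This is
also the best possible rate when all tasks are the same function. The main tool
is an inequality, independent of the domain, which shows that moments involving
$O(\log C)$ locations control the outcome of every adaptive query policy, with
an error linear in the moment error.

\keywords{Bayesian optimization \and Gaussian process \and Meta learning \and
Clustering \and Minimax rates}
\end{abstract}

\section{Introduction}

Bayesian Optimization (BO) maximizes an expensive black-box function with the
help of a prior, usually a Gaussian Process (GP). When related functions have
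been studied before, meta-BO tries to learn the prior from them. The ideal
outcome is to do as well as an optimizer that knows the distribution of tasks.
Guarantees in this direction are available when all tasks come from one GP and
are evaluated on a shared set of inputs \cite{wang18,wang24}.

Nguyen et al.\ \cite{nguyen} point out that real collections of tasks are both
\emph{heterogeneous} and \emph{sparsely observed}. Their method, cm-BO, fits a
posterior to each source task, clusters the posteriors, and builds a prior from
the cluster prototypes. Its regret bound is expressed through gaps between the
target and source functions. It leaves open whether sparse tasks contain enough
information to reach the ideal outcome at all. The two difficulties interact.
A task with a fixed number of noisy evaluations cannot be assigned reliably to a
cluster. Pooling many tasks reveals the joint law of a few function values, but
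the target run depends on the joint law of many values, at adaptively chosen
locations.

We show that the number of evaluations needed per task is logarithmic in the
number $C$ of clusters. It does not depend on the dimension, the smoothness, the
noise level, the length of the target run, or the desired accuracy. Two numbers
appear throughout:
\begin{equation}
n_0:=2\lfloor\log_2C\rfloor+2,\qquad
n_1:=\lfloor\log_{5/4}(2C)\rfloor\le3.11\log_2(2C).
\end{equation}

\textbf{Contributions.} We prove (1) that $n_0$ evaluations per task are
necessary and sufficient to approach the Bayes-optimal regret at every horizon;
(2) that with $n_1$ evaluations the minimax rate in the number of tasks is that
of estimating a single function, up to logarithms; (3) a linear stability
inequality from moments on $n_1$ locations to arbitrary adaptive policies, valid
even when clusters collide or have vanishing weight; and (4) that with at most
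$\frac14\log_2C$ evaluations the unavoidable loss grows polynomially in $C$,
however many tasks are available. The results concern information, and we make
no claim of computational efficiency.

\section{Background and Related Work}

We first define the problem and then describe the results and techniques on
which we build.

\textbf{Notation.} $\GP(\mu,k)$ is the GP with mean $\mu$ and kernel $k$, and
$\phi$ is the $\mathcal N(0,\sigma^2)$ density, where $\sigma>0$. We write
$\N=\{0,1,\dots\}$. For a multi-index $\alpha$ we put $|\alpha|=\sum_i\alpha_i$
and $\alpha!=\prod_i\alpha_i!$. The constant $L$ may change from line to line.

\subsection{Background}

\textbf{Clustered priors.} Let $\X=[0,1]^d$. A \emph{$C$-mixture} is a law
$P=\sum_{c=1}^Cw_c\,\GP(\mu_c,k_c)$ whose components have continuous sample
paths and satisfy $\mu_c(x)^2+k_c(x,x)\le1$. Weights may vanish, components may
coincide, and kernels may be degenerate.

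Fix $\beta>0$ and $\ell=\lceil\beta\rceil-1$. Let $\mathcal P$ be the set of
$C$-mixtures whose components are all $\beta$-smooth in mean square. This means
that the map $x\mapsto f(x)\in L^2$ has partial derivatives of norm at most $1$
up to order $\ell$, and those of order $\ell$ are $(\beta-\ell)$-H\"older with
constant $1$. After rescaling, this covers smooth means with squared exponential
kernels or Mat\'ern kernels of order above $\beta$. By Dudley's entropy bound,
all such components satisfy $\E\|f\|_\infty\le B$ for some $B=B(\beta,d)$.

\textbf{Source and target tasks.} The functions $f_1,\dots,f_K$ and $f$ are
drawn independently from an unknown $P\in\mathcal P$. Source task $i$ supplies
$n$ independent uniform inputs $X_{ij}$ and outputs $Y_{ij}$, equal to
$f_i(X_{ij})$ plus noise. On the target, a policy $\pi$ chooses
$x_1,\dots,x_T$ adaptively, possibly at random, and observes $y_\tau$, equal to
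$f(x_\tau)$ plus noise. All noises are independent with density $\phi$. The
learner knows $C,\beta,\sigma$. We write $P^\pi$ for the law of
$(x_\tau,y_\tau)_{\tau\le T}$.

\textbf{Excess regret.} Let $r_\tau=\max f-f(x_\tau)$. The regret $R_P(\pi)$ is
either the simple regret $\E\,r_T$ or the average regret
$\E\,T^{-1}\sum_\tau r_\tau$. All results hold for both. The minimax excess
regret is
\begin{equation}
\mathcal E(K,n):=\inf_{\hat\pi}\ \sup_{P\in\mathcal P}
\Big(\E\,R_P(\hat\pi)-\inf_\pi R_P(\pi)\Big),
\end{equation}
where $\hat\pi$ is any policy selected from the source data. Thus the comparison
is with the Bayes-optimal policy for the true mixture.

\subsection{Related work}

\textbf{Meta-BO.} The analyses in \cite{wang18,wang24} assume one cluster, and
the bounds in \cite{dai,nguyen} depend on gaps between realized functions.
Regret bounds for mixtures or lists of priors \cite{hong,sandberg} take the
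components as given. Simchowitz et al.\ \cite{simchowitz} control the effect of
a wrong prior by its total variation distance from the true one. On a continuum
that distance can equal $1$ for arbitrarily close kernels.

\textbf{Few observations per task.} Two observations per curve determine a
single GP, and estimation by pooling is classical \cite{yao,cai}. Cai and Yuan
\cite{cai} exploit the product smoothness of covariances. We use the same idea
for higher moments, through sparse grids \cite{bungartz}. James and Sugar
\cite{james} cluster sparse curves with a parametric model. For $C$ arbitrary
distributions, groups of $2C-1$ observations identify the mixture \cite{vs}.
That theorem needs independence given the cluster, which fails here because
every task has its own random function. Logarithmic sizes occur for separated
mixtures of linear regressions \cite{kong}, for mixtures of subcubes
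\cite{chen}, and in the partial identification argument of Wigderson and
Yehudayoff \cite{wy}. Proposition~\ref{prop:id} adapts the last of these.

\textbf{Moments of Gaussian mixtures.} Moments of order at most $4C-2$ identify
a Gaussian mixture \cite{kmv,mv}, and they control its parameters with a
fractional power \cite{mv,wrates}. Linear comparisons between moments and
statistical distance are known for location mixtures \cite{doss}. Liu and Moitra
\cite{lm} prove one, up to logarithms, for mixtures in a regular form, and we
borrow their annihilating differential operator. These comparisons use complete
moment tensors of a fixed vector. We may use only entries involving
$O(\log C)$ locations, and must handle adaptive queries on a continuum.

Our step from few locations to many uses the shifted partial derivatives of
Kayal \cite{kayal}, in the extremal-monomial form of Forbes \cite{forbes}.
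Closely related lower bounds on Gaussian border rank were obtained by Wei et al.\
\cite{wei}. We claim no novelty for this counting method, only for its use in
proving statistical stability. We know of no earlier threshold or minimax rate
for sparsely observed mixtures of general GPs.

\section{Meta Bayesian Optimization from Sparse Clustered Tasks}

The procedure has three stages and never assigns a source task to a cluster.
Put $p:=4C-2$. For $\alpha\in\N^n$ and $x\in\X^n$ define
\begin{equation}
M^P_\alpha(x):=\E_P\prod_{j=1}^nf(x_j)^{\alpha_j},\qquad
\Delta_n(P,Q):=\max_{\alpha\in\N^n,\ |\alpha|\le p}\|M^P_\alpha-M^Q_\alpha\|_\infty .
\end{equation}
The distance $\Delta_n$ is nondecreasing in $n$, and $\Delta_p$ includes all
moments of order at most $p$.

\textbf{Stage 1: Pooling the source tasks.} Let $\Pi_l(x,x')$ be the kernel of
the orthogonal projection of $L^2(\X)$ onto the functions that are polynomials
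of degree at most $\ell$ on each dyadic cube of side $2^{-l}$. Set $D_0=\Pi_0$
and $D_l=\Pi_l-\Pi_{l-1}$. Let $H_a$ be the scaled Hermite polynomial with
$\int H_a(y)\phi(y-z)\,dy=z^a$. With $J=\lfloor(\log_2K)/(2\beta+d)\rfloor$,
compute
\begin{equation}\label{eq:est}
\hat M_\alpha(x):=\frac1K\sum_{i=1}^K\ \sum_{l\in\N^n,\ |l|\le J}\
\prod_{j=1}^nD_{l_j}(x_j,X_{ij})\,H_{\alpha_j}(Y_{ij}).
\end{equation}

\textbf{Stage 2: Fitting the prototypes.} Choose $\hat P\in\mathcal P$ that
minimizes $\max_{|\alpha|\le p}\|\hat M_\alpha-M^{\hat P}_\alpha\|_\infty$ to
within $1/K$. Its components are the cluster prototypes. The choice is made
measurable by searching a countable $\Delta_n$-dense subset of $\mathcal P$,
which exists because the moment functions are continuous.

\textbf{Stage 3: Optimizing the target.} Run a policy that is optimal for
$\hat P$ to within $1/K$. The posterior under $\hat P$ is again a mixture of
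GPs, so the prototype weights adapt online by Bayes' rule.

\begin{proposition}[Identifiability]\label{prop:id}
On any index set, two mixtures of at most $C$ GPs that have the same marginal on
every set of at most $n_0$ points are equal. For every $C$, this fails on $\X$
with $n_0-1$ in place of $n_0$.
\end{proposition}

Identifiability gives no rate. Passing through the parameters would lose a power
of the error, because colliding components cannot be estimated accurately. The
next theorem avoids that loss.

\begin{theorem}[Stability]\label{thm:stab}
There are $L$ and $\theta\in(0,1]$, depending only on $C$, with the following
property. Let $P,Q$ be $C$-mixtures, and put
$\Delta:=\min\{\Delta_{n_1}(P,Q),\Delta_{n_0}(P,Q)^\theta\}$. For every $T$ and
every policy $\pi$,
\begin{equation}\label{eq:tv}
d_{\rm TV}(P^\pi,Q^\pi)\le L\,(1+T/\sigma)^{4C-2}\,\Delta .
\end{equation}
If all components satisfy $\E\|f\|_\infty\le B$, then also
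\begin{equation}\label{eq:val}
|\E_Pf(x_T)-\E_Qf(x_T)|\le L\,(B+\sigma)(1+T/\sigma)^{4C-2}\,\Delta .
\end{equation}
\end{theorem}

\begin{remark}
The power of $T$ in \eqref{eq:tv} must grow linearly with $C$. Take
$f\equiv\sigma Z/\sqrt T$, where $Z$ is Binomial$(2C-1,\frac12)$ conditioned to
be even under $P$ and odd under $Q$. The first $2C-2$ moments agree, so
$\Delta=O(T^{1/2-C})$. Yet the total variation distance is a positive constant.

The exponent $\theta$ cannot always be $1$. On five points, consider
\[
e^{\|\omega\|_2^2/4}\big(e^{-\epsilon^2\omega_1^2/2}
\cosh(\epsilon\omega_1+\epsilon^2\omega_2\omega_3)-1\big)\sinh(\epsilon\omega_4\omega_5).
\]
For small $\epsilon$ this is the difference of the moment generating functions
of two $3$-mixtures. It equals
$\epsilon^4e^{\|\omega\|_2^2/4}\omega_1\cdots\omega_5+O(\epsilon^5)$. Here
$n_0=4$ and $\Delta_4=O(\epsilon^5)$, while querying all five points gives total
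variation distance of order $\epsilon^4$.
\end{remark}

\begin{algorithm}[t]
\caption{Meta-BO from sparse clustered tasks}\label{alg}
\begin{algorithmic}[1]
\Require $K$ source tasks with $n\ge n_0$ evaluations each, and a horizon $T$.
\State Set $n\gets n_1$ if $n\ge n_1$, and $n\gets n_0$ otherwise. Keep $n$
evaluations per task.
\State \textbf{Stage 1.} Compute $\hat M_\alpha$ by \eqref{eq:est} for all
$|\alpha|\le p$.
\State \textbf{Stage 2.} Fit $\hat P\in\mathcal P$ to these moments.
\State \textbf{Stage 3.} Make $T$ queries with a policy that is $1/K$-optimal
for $\hat P$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound]\label{thm:upper}
Let $K\ge2$ and $\rho_K:=K^{-\beta/(2\beta+d)}$. There is
$L=L(C,\beta,d,\sigma)$ such that, for every $P\in\mathcal P$ and every $T$,
Algorithm~\ref{alg} satisfies
\begin{equation}
\E\,R_P(\hat\pi)-\inf_\pi R_P(\pi)\le L\,T^{4C-2}\cdot
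\begin{cases}
\rho_K\log^{n_1+1}K&\text{if }n\ge n_1,\\[2pt]
(\rho_K\log^{n_0+1}K)^\theta&\text{if }n_0\le n<n_1 .
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
Stage 1 estimates functions of $nd$ variables, but $\rho_K$ is the rate for $d$
variables. Since Theorem~\ref{thm:stab} covers all policies, Stage 3 may use any
cheaper acquisition rule. The bound then increases only by the expected
suboptimality of that rule under $\hat P$. The experiments in \cite{nguyen} use
$C\le6$, for which $n_0\le6$ and $n_1\le11$. Proofs for this section are in
Appendix~1.
\end{remark}

\section{Lower Bounds}

The next theorem shows that neither the threshold $n_0$ nor the exponent of
$\rho_K$ can be improved. It is proved in Appendix~2.

\begin{theorem}\label{thm:lower}
There are $T_0=T_0(C,\beta,d,\sigma)$ and $c=c(\beta,d,\sigma)>0$ such that the
following hold for all $K,n\ge1$.
\begin{enumerate}
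\item[(1)] If $n<n_0$ and $T\ge T_0$, then $\mathcal E(K,n)\ge\sigma/(14\sqrt T)$.
\item[(2)] If $C\ge256$, $n\le\frac14\log_2C$ and $T\ge T_0$, then
$\mathcal E(K,n)\ge\sigma C^{1/16}/(13\sqrt T)$.
\item[(3)] For all $C$ and $T$,
$\mathcal E(K,n)\ge c\min\{(nK)^{-\beta/(2\beta+d)},T^{-1/2}\}$.
\end{enumerate}
Parts (1) and (2) hold even if the learner chooses the source inputs adaptively.
Part (3) holds even if all tasks are known to be the same function.
\end{theorem}

\begin{remark}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, $\mathcal E(K,n)\to0$ as
$K\to\infty$ for every $T$ if and only if $n\ge n_0$. For fixed $T$ and
$n\ge n_1$, we have $\mathcal E(K,n)=\tilde\Theta(K^{-\beta/(2\beta+d)})$. In
the instances for (1) and (2), the Bayes-optimal regret is $o(T^{-1/2})$. So
with one evaluation too few per task, the regret can exceed the optimum by an
arbitrarily large factor, for every $K$.
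\end{remark}

\section{Conclusions}

For tasks that form $C$ Gaussian clusters, many sparse tasks can replace
knowledge of the prior exactly when each has at least
$2\lfloor\log_2C\rfloor+2$ evaluations. With a constant factor more,
heterogeneity does not change the exponent of the convergence rate. Three
questions remain. We do not know the optimal rate for $n_0\le n<n_1$. Our
constants come from compactness arguments, and the dependence of the excess
regret on $C$ and $T$ is not claimed to be optimal. Finally, Stages 2 and 3 are
not known to be efficiently computable.

\appendix
\section{Appendix 1: Towards the Stability and Regret Guarantees}

Put $s=2C$, so that $p=2s-2$. Before Section~\ref{sec:rate}, constants depend
only on $s$ unless stated otherwise.

\subsection{Identifiability from Few Locations}

\begin{lemma}\label{lem:ind}
If $q_1,\dots,q_m$ are distinct real polynomials with zero constant term, then
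$e^{q_1},\dots,e^{q_m}$ are linearly independent over the real polynomials.
\end{lemma}
\begin{proof}
Restrict a nontrivial relation to a line through the origin on which the $q_j$
stay distinct and some coefficient stays nonzero. Along this line every
difference $q_i-q_j$ tends to $\pm\infty$. So one nonzero term dominates all the
others, a contradiction. \qed
\end{proof}

\noindent\textbf{Proof for Proposition~\ref{prop:id}.} If $P\ne Q$, write $P-Q$
as a combination of at most $s$ distinct GPs with nonzero coefficients. Start
with all of them. While at least two remain, choose a value $\mu(x)$ or
$k(x,x')$ on which they do not all agree, and keep those with its least frequent
value. Each step keeps at most half, so one GP remains after at most
$\lfloor\log_2s\rfloor$ steps.

The steps involve at most $2\lfloor\log_2s\rfloor=n_0$ points. On these points
the marginal of the survivor differs from that of every other component.
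Lemma~\ref{lem:ind}, applied to moment generating functions, shows that the
marginal of $P-Q$ is nonzero. The pair $P_\pm$ of Appendix~2 proves the second
assertion. \qed

\subsection{Sums of Gaussian Exponentials in One Variable}

In this subsection $F=\sum_{j=1}^sa_je^{q_j}$, where
$q_j(t)=m_jt+v_jt^2/2$, $m_j,v_j\in[-1,1]$, and the $a_j$ are arbitrary reals.
We write $[F]:=\max_{0\le k\le p}|F^{(k)}(0)|$, and $F_I$ for the sum over
$j\in I$.

\begin{lemma}\label{lem:growth}
For all $z\in\mathbb C$ and $k\in\N$,
\[
|F(z)|\le L\,[F]\,e^{|z|^2},\qquad |F^{(k)}(0)|\le L\,3^k\sqrt{k!}\,[F].
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a bound using more derivatives.} Let $\mathcal D_j=\partial-q_j'$.
On a term $We^{q_i}$, with $W$ a polynomial, $\mathcal D_j$ raises the degree of
$W$ by at most one. If $i=j$, it differentiates $W$. As in \cite{lm}, it follows
that
\begin{equation}\label{eq:ann}
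\mathcal D_s^{2^{s-1}}\cdots\mathcal D_2^2\,\mathcal D_1F=0 .
\end{equation}
There are $N=2^s-1$ factors. Let $U_i$ be the result of applying the first $i$
of them, so $U_0=F$ and $U_N=0$. Then $U_{i-1}'=U_i+q_j'U_{i-1}$ for the
appropriate $j$. Hence $U=(U_0,\dots,U_{N-1})$ satisfies
$\|U'(z)\|_\infty\le(2+|z|)\|U(z)\|_\infty$. Gr\"onwall's inequality along rays
gives
\begin{equation}\label{eq:gron}
|F(z)|\le L\,e^{|z|^2}\max_{k<N}|F^{(k)}(0)| .
\end{equation}

\emph{Step 2: $\max_{k<N}|F^{(k)}(0)|\le L[F]$.} Otherwise there are sums
$F^\nu$ for which the left side is $1$ and $[F^\nu]\to0$. By \eqref{eq:gron} and
Montel's theorem, a subsequence converges locally uniformly to an entire
function $F^\infty\ne0$ with $[F^\infty]=0$.

The function $F^\nu(i\omega)e^{-2\omega^2}$ is the Fourier transform of a real
combination $h^\nu$ of $s$ Gaussian densities. By \eqref{eq:gron} and dominated
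convergence, $h^\nu$ converges pointwise to the inverse transform $h$ of
$F^\infty(i\omega)e^{-2\omega^2}$. The latter is a Schwartz function by Cauchy's
estimate. So $h$ is a nonzero real Schwartz function whose moments of order
$0,\dots,p$ vanish.

A nonzero combination of $s$ Gaussian densities with distinct variances has at
most $2s-2=p$ real zeros \cite{kmv}. The property of having no $p+2$ points with
strictly alternating signs is preserved by pointwise limits. It therefore holds
for every $h^\nu$, by perturbing the variances, and then for $h$. Thus some
nonzero polynomial $W$ of degree at most $p$ satisfies $Wh\ge0$. This gives
$\int Wh>0$, a contradiction.

The first bound follows from the two steps. The second follows from Cauchy's
estimate on the circle of radius $\sqrt{k/2}$, since
$k!\,(2e/k)^{k/2}\le3^k\sqrt{k!}$. \qed
\end{proof}

\begin{lemma}\label{lem:split}
If $|m_i-m_j|+|v_i-v_j|\ge\eta>0$ for all $i\in I$ and $j\notin I$, then
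$[F_I]\le L(s,\eta)[F]$.
\end{lemma}
\begin{proof}
Otherwise take a sequence with $[F_I^\nu]>\nu[F^\nu]$. We may assume that $I$ is
fixed and that each $q_j^\nu$ converges. Partition the indices into classes $G$
with a common limit $q_G$. By separation, $I$ is a union of classes. Normalize
so that $\max_G[F_G^\nu]=1$. Then $[F_I^\nu]\le s$, so $[F^\nu]\to0$.

By Lemma~\ref{lem:growth}, along a subsequence each $F_G^\nu$ converges locally
uniformly to some $F_G^\infty$. These limits are not all zero, and their sum is
zero. Apply \eqref{eq:ann} with only the indices in $G$ and pass to the limit.
This shows that a power of $\partial-q_G'$ annihilates $F_G^\infty$. So
$F_G^\infty$ is a polynomial times $e^{q_G}$, which contradicts
Lemma~\ref{lem:ind}. \qed
\end{proof}

\subsection{From Moments to Adaptive Queries}

Let $u$ range over finitely supported signed measures on the index set, with the
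$\ell_1$ norm. An \emph{exponent} is a function $q=m+v/2$, where $m$ is a linear
form and $v$ a quadratic form in $u$. For $F=\sum_{j\le s}a_je^{q_j}$ define
\[
|q|:=\sup_{\|u\|\le1}\max\{|m(u)|,|v(u)|^{1/2}\},\qquad
[F]_r:=\sup_{\|u\|\le r}\,[\,t\mapsto F(tu)\,].
\]
On exponents of finite size, $|q-q'|$ is a metric. Homogeneity and the Leibniz
rule give
\begin{align}
[F]_r\le[F]_{r'}&\le(r'/r)^p[F]_r&&\text{if }r\le r',\label{eq:scale}\\
[e^qF]_r&\le L[F]_r&&\text{if }|q|\le1/r.\label{eq:mult}
\end{align}
A symmetric $k$-linear form has norm at most $k^k/k!\le e^k$ times the norm of
its diagonal. Combine this with Lemma~\ref{lem:growth} on each line. If all
$|q_j|\le1/r$, we get, for any points $x_i$ and any $\alpha$,
\begin{equation}\label{eq:coef}
\Big|\partial_\omega^\alpha F\Big(\sum_i\omega_i\delta_{x_i}\Big)\Big|_{\omega=0}\Big|
\le L\,(9/r)^{|\alpha|}\sqrt{|\alpha|!}\;[F]_r .
\end{equation}

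The next lemma groups the components at any prescribed resolution. If the whole
sum has small moments, then so does each group.

\begin{lemma}\label{lem:groups}
Let all $|q_j|\le1$ and let $r_*\ge1$. The indices can be partitioned into
groups $G$, each with a leader $g\in G$, such that
\[
|q_j-q_g|\le1/r_*\quad(j\in G),\qquad [e^{-q_g}F_G]_{r_*}\le L\,r_*^p\,[F]_1 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one split.} We claim that for any sum $F$ of at most $s$ terms
with all $|q_j|\le1/r$,
\begin{equation}\label{eq:split}
|q_i-q_j|\ge\frac1{sr}\ \text{ for all }i\in I,\ j\notin I
\quad\Longrightarrow\quad[F_I]_r\le L[F]_r .
\end{equation}
By scaling, take $r=1$. For some $k\le p$, the polynomial
$u\mapsto\partial_t^kF_I(tu)|_{t=0}$ has sup norm $[F_I]_1$ on the unit ball.
For each pair $i\in I$, $j\notin I$, one of $m_i-m_j$ and $v_i-v_j$ has sup norm
at least $s^{-2}$. This gives at most $s^2$ polynomials of degree at most $p$.

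On a convex set, bounded polynomials satisfy
$\sup|WW'|\ge c\sup|W|\sup|W'|$, with $c>0$ depending only on their degrees
(cf.\ \cite{bst}). To see this, restrict to the segment joining near-maximizers
of $|W|$ and $|W'|$. On a segment the inequality follows by compactness of the
unit sphere of univariate polynomials of bounded degree. Iterate this inequality
and take a near-maximizer $u$ of the absolute value of the product. At $u$, each
of our polynomials is at least $c(s)$ times its sup norm in absolute value.
Lemma~\ref{lem:split} on the line $tu$ now gives \eqref{eq:split}.

\emph{Step 2: recursion.} We maintain groups $G$, each with a leader $g$ and a
scale $r\le r_*$, such that
\[
\operatorname{diam}\{q_j:j\in G\}\le1/r,\qquad[e^{-q_g}F_G]_r\le L\,r^p[F]_1 .
\]
By \eqref{eq:scale} and \eqref{eq:mult}, we may start with one group and
$r=1/2$. Given a group, increase its scale to
$r=\min\{r_*,1/\operatorname{diam}\}$. By \eqref{eq:scale}, the invariant holds
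with the same constant. If $r=r_*$, the group is final.

Otherwise its diameter is exactly $1/r$. The graph joining exponents at distance
less than $1/(sr)$ is then disconnected. So $G$ splits into two nonempty parts
at distance at least $1/(sr)$. Apply \eqref{eq:split} to $e^{-q_g}F_G$, choose a
leader in each part, and change leaders by \eqref{eq:mult}. Both parts satisfy
the invariant, with the constant multiplied by a factor depending only on $s$.
There are at most $s-1$ splits. \qed
\end{proof}

\begin{lemma}\label{lem:adaptive}
Inequalities \eqref{eq:tv} and \eqref{eq:val} hold with $\Delta_p(P,Q)$ in place
of $\Delta$.
\end{lemma}
\begin{proof}
Write $P-Q=\sum_{j\le s}a_j\GP(\mu_j,k_j)$, and let $e^{q_j(u)}$ be the
expectation of $\exp\int f\,du$ under component $j$. Then $|q_j|\le1$. Expanding
the powers of $\int f\,du$ shows that $F=\sum_ja_je^{q_j}$ satisfies
$[F]_1\le\Delta_p$. Apply Lemma~\ref{lem:groups} with $r_*=1+18T/\sigma$, and
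fix a group $G$ with leader $g$.

For a fixed design $x\in\X^T$, expand
$(e^{-q_g}F_G)(\sum_\tau\omega_\tau\delta_{x_\tau})
=\sum_\alpha b_\alpha(x)\omega^\alpha/\alpha!$. By \eqref{eq:coef}, uniformly in
$x$,
\[
|b_\alpha(x)|\le\bar b_\alpha:=\epsilon\Big(\frac\sigma{2T}\Big)^{|\alpha|}\sqrt{|\alpha|!},
\qquad\epsilon:=L\,r_*^p\,\Delta_p .
\]
Since $\sum_{|\alpha|=k}\sqrt{k!/\alpha!}\le\sum_{|\alpha|=k}k!/\alpha!=T^k$,
we have
\begin{equation}\label{eq:sum}
\sum_{\alpha\in\N^T}\frac{\bar b_\alpha}{\alpha!}\,\sigma^{-|\alpha|}\sqrt{\alpha!}\le2\epsilon .
\end{equation}
Let $\Lambda_j(x,y)=\E_j\prod_\tau\phi(y_\tau-f(x_\tau))$ be the density of the
outputs under component $j$. The Fourier transform in $y$ of
$\sum_{j\in G}a_j\Lambda_j$ is that of $\Lambda_g$ multiplied by
$\sum_\alpha b_\alpha(x)(i\omega)^\alpha/\alpha!$. The transform of $\Lambda_g$
is bounded by $e^{-\sigma^2\|\omega\|_2^2/2}$, and $\E|Z|^a\le\sqrt{a!}$ for a
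standard normal $Z$. So \eqref{eq:sum} justifies inversion term by term. For all
$x$ and $y$ this yields
\begin{equation}\label{eq:point}
\Big|\sum_{j\in G}a_j\Lambda_j(x,y)\Big|\le
\sum_\alpha\frac{\bar b_\alpha}{\alpha!}\,
\E_g\prod_{\tau=1}^T\big|\phi^{(\alpha_\tau)}(y_\tau-f(x_\tau))\big| .
\end{equation}

Condition on the random seed of $\pi$, so that $x_\tau$ is a function of
$y_1,\dots,y_{\tau-1}$. The density of $y$ under component $j$ is then
$\Lambda_j(x(y),y)$. Since \eqref{eq:point} holds for all $x$, we may substitute
$x=x(y)$. The norms of the Hermite polynomials and the Cauchy--Schwarz
inequality give
\[
\int|\phi^{(a)}(y-z)|\,dy\le\frac{\sqrt{a!}}{\sigma^a},\qquad
\int|y|\,|\phi^{(a)}(y-z)|\,dy\le(|z|+\sigma)\frac{\sqrt{a!}}{\sigma^a}.
\]
Integrate \eqref{eq:point} in the order $y_T,\dots,y_1$, with $f$ fixed. By
\eqref{eq:sum}, the integral is at most $2\epsilon$. With the extra weight
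$|y_T|$, it is at most $2(B+\sigma)\epsilon$. Sum over the at most $s$ groups,
average over the seed, and use $\E f(x_T)=\E y_T$. \qed
\end{proof}

\subsection{From Few Locations to All Moments}

\begin{lemma}\label{lem:sparse}
There is $\theta=\theta(C)\in(0,1]$ such that any two $C$-mixtures satisfy
$\Delta_p\le L\Delta_{n_1}$ and $\Delta_p\le L\Delta_{n_0}^\theta$.
\end{lemma}
\begin{proof}
Every moment in $\Delta_p$ involves at most $p$ points. So it suffices to treat
mixtures on an index set with $p$ elements. Let $F(\omega)$, $\omega\in\R^p$, be
the difference of their moment generating functions. Put
$A(F)=\max_{|\alpha|\le p}|\partial^\alpha F(0)|$. Let $A_n(F)$ be the same
maximum over those $\alpha$ with at most $n$ nonzero entries.

\emph{The linear bound.} Suppose that $A\le LA_{n_1}$ fails for every $L$.
Multiplying by scalars gives sums $F^\nu=\sum_{j\le s}a_j^\nu e^{q_j^\nu}$ with
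$A(F^\nu)=1$ and $A_{n_1}(F^\nu)\to0$. As $[F^\nu]_1\le1$, each Taylor
coefficient is bounded in $\nu$ by \eqref{eq:coef}. So a subsequence converges
coefficientwise to a formal power series $F^\infty$, with $A(F^\infty)=1$ and
$A_{n_1}(F^\infty)=0$.

Order monomials by degree and then lexicographically. Let $\omega^\alpha$ be the
least monomial of $F^\infty$. Then $|\alpha|\le p$, so $\alpha$ has at least
$n_1+1$ nonzero entries.

For $\gamma\in\mathbb Z^p$ with positive and negative parts $\gamma^\pm$, let
$S_\gamma=\omega^{\gamma^+}\partial^{\gamma^-}$. This operator sends
$\omega^{\alpha'}$ to a nonzero multiple of $\omega^{\alpha'+\gamma}$ if
$\alpha'+\gamma\ge0$, and to zero otherwise. The order is invariant under
translation. So for $\gamma\ge-\alpha$ the least monomial of $S_\gamma F^\infty$
is $\omega^{\alpha+\gamma}$, and these series are linearly independent.

Fix $k$, and consider those $\gamma\ge-\alpha$ with $\|\gamma\|_1\le k$.
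Independence is witnessed by a finite minor of the coefficient matrix. So the
$S_\gamma F^\nu$ are also independent for large $\nu$. But each of them has the
form $\sum_jW_je^{q_j^\nu}$ with $\deg W_j\le k$. Comparing dimensions,
\[
\#\{\gamma\ge-\alpha:\|\gamma\|_1\le k\}\le s\cdot\#\{\gamma\ge0:\|\gamma\|_1\le k\}
\qquad\text{for every }k .
\]
Multiply by $2^{-k-1}$ and sum over $k\ge0$. Each $\gamma$ receives weight
$2^{-\|\gamma\|_1}$, so
\[
\prod_{i=1}^p(3-2^{-\alpha_i})\le s\,2^p .
\]
A factor on the left is $2$ if $\alpha_i=0$, and at least $5/2$ otherwise. Hence
$(5/4)^{n_1+1}\le2C$, contrary to the definition of $n_1$.

\emph{The H\"older bound.} The parameters of the two mixtures range over a
compact semialgebraic set, on which $A$ and $A_{n_0}$ are continuous and
semialgebraic. Suppose $A_{n_0}(F)=0$. By Lemma~\ref{lem:growth}, $F$ vanishes
on every line spanned by a vector with at most $n_0$ nonzero entries.
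Proposition~\ref{prop:id} then gives $A(F)=0$. For two such functions, the
{\L}ojasiewicz inequality \cite[Cor.~2.6.7]{bcr} states that this inclusion of
zero sets implies $A^N\le LA_{n_0}$ for some integer $N\ge1$. Take
$\theta=1/N$. \qed
\end{proof}

\noindent\textbf{Proof for Theorem~\ref{thm:stab}.} Combine
Lemmas~\ref{lem:adaptive} and~\ref{lem:sparse}. \qed

\subsection{The Effect of the Source Tasks on Regret}\label{sec:rate}

Now $n\in\{n_0,n_1\}$, and constants may depend on $C,\beta,d,\sigma$.

\begin{lemma}\label{lem:est}
For $P\in\mathcal P$,
$\E\max_{|\alpha|\le p}\|\hat M_\alpha-M_\alpha^P\|_\infty\le L\rho_K\log^{n+1}K$.
\end{lemma}
\begin{proof}
It suffices to treat one $\alpha$. The kernels $\Pi_l(x,\cdot)$ and
$D_l(x,\cdot)$ are bounded by $L2^{ld}$, and are supported on a cube of side at
most $2^{1-l}$ that contains $x$.

\emph{Bias.} Fix a component. On Gaussian variables, every $L^q$ norm with
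$q<\infty$ is bounded by a constant times the $L^2$ norm. The Leibniz rule and
H\"older's inequality therefore show that, for $a\le p$, the map
$x\mapsto f(x)^a\in L^n$ is $\beta$-smooth with constant $L$. Since $\Pi_l$
reproduces polynomials of degree $\ell$, Taylor's formula gives
\[
\|(\Pi_lf^a)(x)-f(x)^a\|_{L^n}\le L2^{-\beta l},\qquad
\|(D_lf^a)(x)\|_{L^n}\le L2^{-\beta l}.
\]
For $l\in\N^n$ put $M_{\alpha,l}(x)=\E_P\prod_j(D_{l_j}f^{\alpha_j})(x_j)$. By
H\"older's inequality, $|M_{\alpha,l}|\le L2^{-\beta|l|}$ and
$\sum_lM_{\alpha,l}=M_\alpha^P$.

Let $W_{i,l}(x)$ be the product in \eqref{eq:est}. Given $f_i$, its factors are
independent, so $\E W_{i,l}=M_{\alpha,l}$. The bias is thus at most
\[
L\sum_{|l|>J}2^{-\beta|l|}\le L(J+1)^{n-1}2^{-\beta J}\le L\rho_K\log^{n-1}K .
\]

\emph{Fluctuation.} Fix $l$ with $|l|\le J$. The functions $W_{i,l}$ and their
means are polynomials of bounded degree on each of $2^{d|l|}$ fixed boxes. The
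sup norm of any such function is at most $L$ times its maximum absolute value
over a fixed set of $N$ points, where $2\le N\le LK$.

The variables $V_i=\prod_j|H_{\alpha_j}(Y_{ij})|$ have bounded moments of each
order, conditionally on the inputs. Hence $\E W_{i,l}(x)^2\le L2^{Jd}$ and
$|W_{i,l}|\le L2^{Jd}V_i$. Also $(\E\max_iV_i^2)^{1/2}\le LK^{1/q}$, where we
fix $q>(2\beta+d)/\beta$.

For independent centered vectors $\xi_i\in\R^N$, \cite[Lemma~8]{cck} states
that, with a universal $L$,
\[
\E\Big\|\sum_i\xi_i\Big\|_\infty\le
L\Big(\max_a\sum_i\E\xi_{ia}^2\Big)^{1/2}\sqrt{\log N}
+L\Big(\E\max_{i,a}\xi_{ia}^2\Big)^{1/2}\log N .
\]
Since $2^{Jd}/K\le\rho_K^2$, we obtain
\[
\E\Big\|\frac1K\sum_iW_{i,l}-M_{\alpha,l}\Big\|_\infty
\le L\rho_K\sqrt{\log K}+L\rho_K^2K^{1/q}\log K\le L\rho_K\log K .
\]
There are at most $(J+1)^n$ values of $l$. \qed
\end{proof}

\noindent\textbf{Proof for Theorem~\ref{thm:upper}.} Stage 2 and the triangle
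inequality give
$\Delta_n(P,\hat P)\le2\max_\alpha\|\hat M_\alpha-M_\alpha^P\|_\infty+1/K$. Let
$V_P(\pi)=\E_P\max f-R_P(\pi)$, which is the expected final or average value of
$f(x_\tau)$. Since $\hat\pi$ is $1/K$-optimal for $\hat P$,
\[
R_P(\hat\pi)-\inf_\pi R_P(\pi)\le2\sup_\pi|V_P(\pi)-V_{\hat P}(\pi)|+1/K .
\]
Apply \eqref{eq:val} at each time $\tau\le T$ and take expectations with
Lemma~\ref{lem:est}. When $n=n_0$, also use Jensen's inequality. \qed

\section{Appendix 2: On the Necessary Number of Evaluations}

A \emph{bump} is a smooth function from $\X$ to $[0,1]$ that is supported in the
interior and equals $1$ at a point called its center. In parts (1) and (2) the
bumps have disjoint supports and do not depend on $T$. Let
$m=\lfloor\log_2C\rfloor$, and let $a>0$ be a small constant depending on
$C,\beta,d$. The priors below then belong to $\mathcal P$ for large $T$. All
$o(\cdot)$ terms refer to $T\to\infty$.

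Under any adaptive design, the density of the source outputs is a product over
tasks of densities involving at most $n$ inputs each. So priors with equal
$n$-point marginals produce identically distributed source data.

\medskip\noindent\textbf{Proof for Theorem~\ref{thm:lower}(1).} Take bumps
$\psi_j,\chi_j$ for $0\le j\le m$. Put $\kappa=T^{-1/8}$ and
$\varepsilon=\sigma/(2\sqrt T)$. For signs $e\in\{\pm1\}^{m+1}$ and independent
standard normal $Z_j$, consider the GP
\[
f=\sum_{j=0}^m(\kappa Z_j-a)\psi_j+\sum_{j=1}^m(\kappa e_jZ_j-a)\chi_j
+\varepsilon e_0Z_0\chi_0 .
\]
For $b=\pm1$, let $P_b$ draw $e$ uniformly subject to $\prod_je_j=b$. It has
$2^m\le C$ components.

\emph{The sources do not reveal $b$.} Any $n<2m+2$ points miss the support of
some bump. If they miss $\chi_j$, flip $e_j$. If they miss $\psi_j$, flip both
$e_j$ and $Z_j$. This exchanges $P_+$ and $P_-$ and leaves the values at the
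points unchanged. So the $n$-point marginals agree.

\emph{A policy that knows $b$.} Query the center of every bump except $\chi_0$
exactly $\lceil T^{1/3}\rceil$ times. Since $\kappa T^{1/6}\to\infty$, this
finds the signs of all $Z_j$, and of $e_jZ_j$ for $j\ge1$, with probability
$1-o(1)$. Together with $b$, they determine the sign of $e_0Z_0$. From then on,
query the center of $\chi_0$ if the inferred sign is positive, and the origin
otherwise.

Errors cost $o(\varepsilon)$ by the Cauchy--Schwarz inequality. The initial
queries change the average value by $O(T^{-2/3})=o(\varepsilon)$. So this policy
has value $\varepsilon/\sqrt{2\pi}-o(\varepsilon)$.

\emph{Any learner.} Draw $b$ uniformly. The source data are then independent of
the target, and the signs $e_j$ of the target are independent and uniform. We
have
\[
f(x)\le\sum_j(\kappa|Z_j|-a)_++\varepsilon e_0Z_0\chi_0(x),
\]
and the sum has expectation $o(\varepsilon)$. In particular, the policy above
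has regret $o(\varepsilon)$.

Condition on the source data, all $Z_j$, and $e_1,\dots,e_m$. The laws of the
target run for $e_0=\pm1$ have Kullback--Leibler divergence at most
$2T\varepsilon^2Z_0^2/\sigma^2$. By Pinsker's inequality their total variation
distance is at most $|Z_0|/2$. Hence
$\E[e_0Z_0\chi_0(x_\tau)]\le\E Z_0^2/4=1/4$ for every $\tau$. The excess regret,
averaged over $b$, is at least
$\varepsilon(1/\sqrt{2\pi}-1/4-o(1))$. This exceeds $\varepsilon/7$ for large
$T$. \qed

\medskip\noindent\textbf{Proof for Theorem~\ref{thm:lower}(2).} Let
$u=\lfloor m/8\rfloor\ge1$ and $N=2^u\ge C^{1/8}/2$. There is a matrix
$\mathbf A\in\mathbb F_2^{u\times m}$ in which every nonempty sum of rows has
more than $m/4$ ones. Indeed, by Hoeffding's inequality a random matrix fails
with probability at most $2^ue^{-m/8}<1$. Note that $n\le m/4$. So for uniform
$z\in\mathbb F_2^m$, the vector $\mathbf Az$ is uniform and independent of any
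$n$ coordinates of $z$.

Take bumps $\psi_1,\dots,\psi_m$ and $\chi_i$ for $i\in\mathbb F_2^u$. Put
$\varepsilon=\frac\sigma2\sqrt{N/T}$. For $b\in\mathbb F_2^u$, let $P_b$ be the
law of
\[
f=-a\sum_{j:\,z_j=1}\psi_j+\varepsilon\chi_{\mathbf Az+b}.
\]
It has $2^m$ components, and its $n$-point marginals do not depend on $b$. A
policy that knows $b$ reads $z$ as in part (1) and has value
$\varepsilon-o(\varepsilon)$.

If $b$ is uniform, the index $I=\mathbf Az+b$ of the target is uniform and
independent of $z$ and the source data. We use the standard comparison of
\cite{auer}. Let $\E_0$ refer to the run with the last term of $f$ removed, and
let $T_i$ count the queries in the support of $\chi_i$. By Pinsker's inequality
and concavity,
\[
\E\chi_I(x_\tau)\le\frac1N\sum_i\Big(\E_0\chi_i(x_\tau)
+\frac\varepsilon{2\sigma}\sqrt{\E_0T_i}\Big)\le\frac1N+\frac14\le\frac34 .
\]
The excess regret, averaged over $b$, is at least $\varepsilon(1/4-o(1))$. This
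exceeds $\sigma C^{1/16}/(13\sqrt T)$ for large $T$. \qed

\medskip\noindent\textbf{Proof for Theorem~\ref{thm:lower}(3).} Let $\psi$ be a
bump, extended by zero. Define $h\le1$ by
$h^\beta=\min\{(nK)^{-\beta/(2\beta+d)},T^{-1/2}\}$. Let $P_\pm$ be the point
masses at the functions $\pm c'h^\beta\psi(x/h)$. Both lie in $\mathcal P$ for
small $c'$.

The Kullback--Leibler divergence between the two laws of all source and target
data is at most
$2c'^2h^{2\beta}(nKh^d+T)/\sigma^2\le4c'^2/\sigma^2$. For small $c'$, their
total variation distance is therefore at most $1/2$. The optimal regret is zero
under both priors, whereas for any learner and every $\tau$,
\[
\E_+r_\tau+\E_-r_\tau=c'h^\beta\big(1-\E_+\psi(x_\tau/h)+\E_-\psi(x_\tau/h)\big)
\ge c'h^\beta/2 .
\]
The claim follows with $c=c'/4$. \qed

\end{document}
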